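# Minimax Rates for Distributional Synthetic Controls in Long Panels with Smooth Quantile Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributional synthetic control (DSC) estimator is known to be asymptotically optimal when the number $n$ of observations per unit and period grows while the number $T$ of pre-treatment periods stays fixed. We determine how far additional periods can replace additional observations. Samples are independent, and quantile functions lie in a Hölder ball of order $\beta\ge1$. For $J\ge4$ controls, with $\log J\le nT$ and $\log T\le n$, we find the minimax excess pre-treatment risk up to constants, jointly in $n$, $T$, $J$ and the misfit $\xi$ of the best weights. For fixed $J$ it is
$$\sqrt{\frac{\xi}{nT}}+\frac1{n\sqrt T}+\frac1{\{n\log(eT)\}^{\beta}} .$$
When risks are stable across the treatment date, this gives a necessary and sufficient condition for asymptotic optimality. A cross-fitted L-moment version of DSC attains the rate, whereas averaging period-specific weights cannot improve on the single-period rate. The logarithmic term remains even when the treated unit is exactly a weighted average of the controls in every period. We also find the minimax rate for the weights, for fixed $J$, polynomially growing $T$ and an eigenvalue condition.

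## 1 Introduction

The synthetic control method (Abadie and Gardeazabal, 2003; Abadie et al., 2010) predicts the untreated outcome of a treated unit by a weighted average of control units. When individual records are available, the distributional synthetic control (DSC) of Gunsilius (2023) averages quantile functions instead, and thereby estimates quantile treatment effects. Such data have two sample sizes: the number $T$ of pre-treatment periods, and the number $n$ of individuals in each unit–period cell.

Each sample size has its own optimality theory. Zhang, Wang and Zhang (2022) let $T\to\infty$ for scalar outcomes. Zhang, Zhang and Zhang (2024), henceforth ZZZ, let $n\to\infty$ with $T$ finite. With $J$ controls and best squared Wasserstein fit $\xi$, ZZZ show that DSC is asymptotically as good as the best weights if $\xi\gg J^2n^{-1/2}$. They also bound the error in the weights by $O_p(\xi^{1/2}+Jn^{-1/4})$. This leaves open what the best possible accuracy is, and whether one sample size can stand in for the other. The second question matters for monthly or quarterly surveys, which offer many periods but small cells.

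We answer both questions for independent samples from distributions with bounded, Hölder-smooth quantile functions. No model links the periods.

First, we find the minimax excess risk as a function of $(n,T,J,\xi)$, for $J\ge4$, $\log J\le nT$ and $\log T\le n$. For fixed $J$ and stable risks, asymptotic optimality is attainable if and only if
$$\xi\gg \frac1{n\sqrt T}+\frac1{\{n\log(eT)\}^{\beta}} .$$
Thus $T$ periods multiply the effective cell size by $\sqrt T$ until it reaches about $n^\beta$, and after that they help only logarithmically. One estimator attains the rate without knowing $\xi$, and needs only an upper bound on $\beta$.

Second, for fixed $J$, polynomially growing $T$ and an eigenvalue condition, we find the minimax rate for the weights. Their consistency does not require $\xi\to0$.

The least expected finding is that perfect fit does not remove the logarithmic barrier. Under perfect fit every period supplies an exact equation for the weights, so one might hope that enough periods determine them. For averages of distribution functions, two observations per cell do suffice to learn a perfect fit. Averages of quantile functions behave differently, because they add up features of equal rank. A sample can locate a fine feature precisely on the outcome axis, but only to within $n^{-1/2}$ on the rank axis. With unbounded outcomes we even give an example in which perfectly fitting weights are not identified from infinitely many periods.

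The closest methodological work is Bourarach, Heck and Patilea (2026). They derive minimax rates for the mean and covariance of random quantile functions observed through samples, including a logarithmic regime. We take from them the use of unbiased L-moments (Hosking, 1990) of growing order, combined with sample splitting. Their bounds involve neither $\xi$ nor $J$, and their lower bounds are for targets on which no exact relation between units is imposed. Our contributions are the fit-dependent upper bound and the lower bounds under perfect fit. Peng et al. (2026) show that a population barycenter is not identified from bounded samples. Moment matching for binomial mixtures appears in Tian et al. (2017) and Vinayak et al. (2019). Within causal inference, Van Dijcke et al. (2024) give bootstrap bands for DSC, Okano and Kurisu (2026) bound the error of synthetic controls in metric spaces, and Schindl et al. (2026) use L-moments in difference-in-differences.

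Section 2 describes the estimators. Section 3 states the assumptions and main results, and Section 4 discusses the assumptions. Section 5 gives the non-identification example, and Section 6 concludes. The Appendix contains the proofs and the extension to distribution functions.

## 2 The DSC method and a cross-fitted version

Unit $1$ is treated and units $2,\dots,J+1$ are controls. Let $Q_{jt}$ be the quantile function of the untreated outcome of unit $j$ in pre-treatment period $t=1,\dots,T$. We call the array $P=(Q_{jt})$ a *panel* and treat it as fixed. Let $\mathcal H$ be the simplex of weights $w=(w_2,\dots,w_{J+1})$. For any family $(a_j)$ indexed by units, write
$$a(w)=\sum_{j\ge2}w_ja_j-a_1 .$$
The norm of $L^2[0,1]$ is $\|\cdot\|$, and the Euclidean norm is $|\cdot|$.

The pre-treatment risk is the average squared 2-Wasserstein distance
$$R(w)=\frac1T\sum_{t=1}^T\Big\|\sum_{j\ge2}w_jQ_{jt}-Q_{1t}\Big\|^2,\qquad \xi_P=\min_{w\in\mathcal H}R(w).$$
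Let $w^*$ be a minimizer. The fit is *perfect* if $\xi_P=0$. The criterion $\bar R_{T_1}(w)$ of ZZZ is the same average taken over the post-treatment periods. An *estimator* is any $\mathcal H$-valued function of the pre-treatment samples, possibly randomized.

The DSC method fits a weight $\tilde w_t$ to the empirical quantile functions of each period and reports $\sum_t\lambda_t\tilde w_t$. We instead pool the periods and remove the bias caused by sampling.

Let $p_0,p_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The coefficients $\theta_{jtk}=\langle Q_{jt},p_k\rangle$ are rescaled L-moments. Put $m=\lfloor n/2\rfloor$, and let $U_{(1)}\le\dots\le U_{(m)}$ be uniform order statistics. From an ordered sample $Y_{(1)}\le\dots\le Y_{(m)}$, the $k$th coefficient is estimated without bias by
$$\hat\theta_k=\frac1{m\gamma_k}\sum_{i=1}^mY_{(i)}\,\mathbb E\,p_k(U_{(i)}),\qquad \gamma_k=\prod_{i=1}^k\frac{m-i}{m+i},\qquad k<m. \tag{1}$$
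Throughout we write
$$N=nT,\qquad \ell=\log J,\qquad L=\log(e+T/\ell).$$

**Algorithm 1 (cross-fitted L-moment DSC).** The inputs are the samples and an upper bound $\bar\beta\ge1$ on the smoothness.

1. Split each cell into two disjoint subsamples of size $m$.
2. Use (1) on the two subsamples to compute $\hat\theta_{jtk}$ and $\hat\theta'_{jtk}$ for $0\le k\le K$, where
$$K=\Big\lfloor\min\Big\{m/2,\ \sqrt{m\{1+L/(132\bar\beta)\}}\Big\}\Big\rfloor .$$
3. Return a stationary point $\hat w$ on $\mathcal H$ of
$$\hat R(w)=\frac1T\sum_{t=1}^T\sum_{k=0}^K\hat\theta_{tk}(w)\,\hat\theta'_{tk}(w).$$

Stationarity means that $\nabla\hat R(\hat w)^\top(v-\hat w)\ge0$ for all $v\in\mathcal H$. The quadratic $\hat R$ need not be convex. As with the corrected regression losses of Loh and Wainwright (2012), a global minimizer is not required.

## 3 Assumptions and main results

We first determine the excess risk and the condition for asymptotic optimality, and then turn to the weights. Unless stated otherwise, the positive constants $c$ and $C$ depend only on $\beta$ and $\bar\beta$.

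**Assumption 1.** Each cell contains $n\ge2$ independent draws from its distribution, and the cells are sampled independently.

**Assumption 2.** For some $\beta\in[1,\bar\beta]$, every $Q_{jt}$ has $C^\beta$ norm at most one. That is, with $r=\lceil\beta\rceil-1$, its derivatives of orders $0,\dots,r$ are bounded by one, and $|Q_{jt}^{(r)}(u)-Q_{jt}^{(r)}(v)|\le|u-v|^{\beta-r}$.

**Assumption 3.** $J\ge4$, $\log J\le nT$ and $\log T\le n$.

Let $\mathcal P(\xi)$ be the set of panels that satisfy Assumption 2 and $\xi_P\le\xi$. Define
$$\psi=\min\Big\{\frac1n,\ \frac JN,\ \sqrt{\frac{\log(e+J/\sqrt N)}N}\Big\},\qquad \rho_0=\frac\ell N+\psi+\frac1n\sqrt{\frac\ell T},\qquad \rho=\rho_0+(nL)^{-\beta}.$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(i) For every panel, Algorithm 1 satisfies*
$$\mathbb E\{R(\hat w)-\xi_P\}\le C\big(\sqrt{\xi_P\ell/N}+\rho\big).$$

*(ii) For every $\xi\in[0,1]$ and every estimator $\tilde w$, there is a panel in $\mathcal P(\xi)$ for which, with probability at least $1/8$,*
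$$R(\tilde w)-\xi_P\ge c\big(\sqrt{\xi\ell/N}+\rho\big).$$

The terms have separate origins. The part $\sqrt{\xi\ell/N}+\ell/N$ is the cost of selecting among $J$ controls. The term $\psi$ is the convex aggregation rate of Tsybakov (2003), capped at $1/n$. The term $n^{-1}\sqrt{\ell/T}$ arises because the treated and control distributions are both unknown and both move over time. The term $(nL)^{-\beta}$ is the cost of not knowing the ranks.

To pass to post-treatment risk we use the following condition, along a sequence of problems.

**Assumption 4.** There are numbers $a>0$ and $\epsilon\to0$ such that $|\bar R_{T_1}(w)-aR(w)|\le\epsilon aR(w)$ for all $w\in\mathcal H$.

**Corollary 1.** *Let Assumptions 1 and 3 hold, with $\rho\to0$ and $0<\xi\to0$. There is an estimator such that*
$$\frac{\bar R_{T_1}(\tilde w)}{\inf_{w\in\mathcal H}\bar R_{T_1}(w)}\xrightarrow{p}1$$
*along every sequence of panels satisfying Assumptions 2 and 4 and $\xi_P\ge\xi$, if and only if $\xi/\rho\to\infty$. In that case Algorithm 1 has this property.*

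The original method cannot take advantage of a long panel in this way.

**Proposition 1.** *Let Assumptions 1–3 hold, with $\ell\le n$ and $\xi\in[0,1]$. Let $\tilde w=\sum_t\lambda_t\tilde w_t$, where $\lambda$ is a fixed probability vector and each estimator $\tilde w_t$ uses only the data of period $t$. For every $T$ there is a panel in $\mathcal P(\xi)$ for which $R(\tilde w)-\xi_P\ge c(\sqrt{\xi\ell/n}+\ell/n)$ with probability at least $1/8$.*

For example, take $J$ fixed, $\beta=2$ and $T=n^2$. Algorithm 1 is asymptotically optimal once $\xi\gg n^{-2}$. The original DSC needs at least $\xi\gg n^{-1}$, and the sufficient condition of ZZZ is $\xi\gg n^{-1/2}$.

For the weights we need an eigenvalue condition, which also makes $w^*$ unique.

**Assumption 5.** For some $\kappa>0$, $T^{-1}\sum_t\|\sum_{j\ge2}v_jQ_{jt}\|^2\ge\kappa|v|^2$ whenever $\sum_jv_j=0$.

**Theorem 2.** *Let Assumptions 1–3 hold, let $T\le n^{22\bar\beta}$, and put $\delta=(nL)^{-\beta/2}$.*

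*(i) If Assumption 5 holds and $J\delta^2\le c\kappa$, then*
$$\mathbb E|\hat w-w^*|\le\frac{C\sqrt J}\kappa\Big\{\sqrt{\ell/N}+\delta\min\big(\delta,\sqrt{\xi_P}\big)\Big\}.$$

*(ii) There are $c_J,\kappa_J>0$, depending only on $J$ and $\beta$, with the following property. For every $\xi\in[0,1]$ and every estimator $\tilde w$, some panel in $\mathcal P(\xi)$ satisfies Assumption 5 with $\kappa=\kappa_J$ and*
$$\mathbb E|\tilde w-w^*|\ge c_J\Big\{N^{-1/2}+\delta\min\big(\delta,\sqrt\xi\big)\Big\}.$$

For fixed $J$, fixed $\kappa\le\kappa_J$ and large $n$, the two bounds match. The term $\xi^{1/2}$ in the bound of ZZZ is replaced by $\delta\min(\delta,\xi^{1/2})$, which vanishes however poor the fit is. In this setting, perfect fit permits the rate $(nT)^{-1/2}$. With a fixed positive misfit, that rate is attainable if and only if $T=O(n^{2\beta-1}\log^{2\beta}n)$.

## 4 Discussion of the assumptions

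Assumption 1 describes repeated cross-sections. It restricts only the sampling: the distributions may depend on each other arbitrarily across units and periods. With unequal cell sizes, the upper bounds hold with $n$ equal to the smallest size.

Assumption 2 fixes the unit of measurement. With $\beta=1$ it covers, after rescaling, outcomes on a bounded interval with a density bounded away from zero. Atoms, such as a spike at a minimum wage, may be added. It excludes unbounded outcomes and gaps in the support. The moment conditions of ZZZ allow both, so the two sets of results are not nested. Gaps change the answer, as the next result shows.

**Proposition 2.** *Let Assumption 1 hold, and let $k$ be an integer with $1\le k\le J/2$. For every estimator there is a perfectly fitting panel on $[0,1]$, with binary control outcomes, such that*
$$\mathbb E R(\tilde w)\ge c\,k^{-3}\,n^{-1/2}\,T^{-1/k},$$
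*where $c$ is an absolute constant.*

Once $J\ge2\lceil\log(eT)\rceil$, the bound is of order $n^{-1/2}/\log^3(eT)$. Without smoothness, even a long and perfectly fitting panel then improves the order $n^{-1/2}$ by at most a power of $\log T$.

Assumption 3 limits only exponential growth and very small control pools. At $\log J=nT$ the rate is already of order one. For $T>e^n$, our proofs give $\{n\min(n,L)\}^{-\beta}$ from above and $\{L(n+L)\}^{-\beta}$ from below in place of $(nL)^{-\beta}$, and we do not close this gap.

Assumption 4 plays the role of Assumption 2 of ZZZ. It is an identification condition and is used only in Corollary 1. As in ZZZ, the criterion evaluates the weights at the population quantile functions. Estimating the controls' post-treatment quantiles adds a separate sampling error.

Assumption 5 is a pooled counterpart of their eigenvalue condition. It need not hold in any single period.

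## 5 An exact example

With unbounded outcomes, which lie outside Assumption 2, the mechanism behind the last term of $\rho$ can be made exact.

**Theorem 3.** *Fix $n$, let $J=3$, and sample as in Assumption 1. There are two laws $\Pi$ and $\Pi'$ for $(Q_{1t},\dots,Q_{4t})$, drawn independently over periods, with the following properties.*

*(i) Every cell distribution has a smooth positive density on $\mathbb R$ and moments of all orders.*

*(ii) In every period, $Q_{1t}=(Q_{2t}+Q_{3t})/2$ under $\Pi$ and $Q_{1t}=(Q_{2t}+Q_{4t})/2$ under $\Pi'$. Under each law, no other weight fits almost surely.*

*(iii) For every $T$, the samples have the same distribution under $\Pi$ and $\Pi'$.*

*Moreover, under one of the two laws, any given estimator has expected risk at least $cn^{-2}$ in a new period, where $c$ is an absolute constant.*

The construction is short. Let $f$ be a positive Schwartz density whose Fourier transform vanishes outside $[-1,1]$. To obtain one, take the squared modulus of a Schwartz function with spectrum in $[-1/2,1/2]$, normalize it, and convolve with a normal density. Put $A=2n+1$ and
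$$g_\pm(v)=v\pm\frac{\sin(Av)}{2A}.$$
Both maps are increasing. In each period a shock $s$ is drawn, and with $Z\sim f$ the four outcomes are distributed as
$$Z,\qquad g_+(Z+s),\qquad g_+(Z-s),\qquad g_-(Z-s). \tag{2}$$
The shock gives mass $(\pi/A)f(s)$ to each point $s$ of a lattice. The lattice is $(\pi/A)(\mathbb Z+\frac12)$ under $\Pi$ and $(\pi/A)\mathbb Z$ under $\Pi'$. It determines which two ripples cancel in the quantile average, but it has no effect on the distribution of the data.

## 6 Conclusion

For smooth bounded quantile functions, and within the range of Assumption 3, we have found the best excess risk attainable by any choice of DSC weights. This also gives the exact condition for asymptotic optimality under stable risks. When $\beta>1$, pooling and cross-fitting turn a long pre-treatment history into a polynomial gain. That gain stops at a level set by the cell size, even under perfect fit. Appendix F shows that averages of distribution functions have no such limit. Sharp rates for unbounded outcomes, and for discrete outcomes under perfect fit, remain open.

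# Appendix

## A Proof of Theorem 1(i)

We use four standard facts. The first three are in Boucheron et al. (2013), and the last is Jackson's theorem (DeVore and Lorentz, 1993).

- If $F$ is a $\lambda$-Lipschitz function of a standard normal vector, then $\mathbb Ee^{F-\mathbb EF}\le e^{\lambda^2/2}$.
- If $M\ge2$ variables satisfy $\mathbb Ee^{xZ_i}\le e^{x^2\sigma^2}$ for all real $x$, then $\mathbb E\max_iZ_i^2\le C\sigma^2\log M$.
- Consider $M\ge2$ averages, each of $T$ independent variables with $p$th absolute moments at most $p!\,va^{p-2}$ for all $p\ge2$. Their largest deviation from the mean has expectation at most $C(\sqrt{v\log M/T}+a\log M/T)$.
- Under Assumption 2, each $Q_{jt}$ is uniformly within $C(d+1)^{-\beta}$ of a polynomial of degree $d$.

### A.1 Aggregation with a noisy dictionary

**Lemma 1.** *Let $\Theta_1,\dots,\Theta_{J+1}$ lie in the unit ball of a Hilbert space. Let $X_j=\Theta_j+\epsilon_j$ and $X_j'=\Theta_j+\epsilon_j'$, where the families $(\epsilon_j)$ and $(\epsilon_j')$ are independent of each other. With $\epsilon$ ranging over these $2J+2$ noise vectors, suppose that*
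$$\mathbb Ee^{\langle\epsilon,d\rangle}\le e^{C_0\|d\|^2/N}\ \text{ for all }d,\qquad \mathbb E\max_\epsilon\|\epsilon\|^2\le C_0(1/n+\ell/N). \tag{A.1}$$
*Put $D(v,w)=\frac12\{\langle X(v),X'(w)\rangle+\langle X'(v),X(w)\rangle\}-\langle\Theta(v),\Theta(w)\rangle$. If $w^*\in\mathcal H$ is fixed and $\|\Theta(w^*)\|^2\le\xi$, then*
$$\mathbb E\sup_{w\in\mathcal H}\Big\{2|D(w,w)|+2|D(w,w^*)|-\|\Theta(w)-\Theta(w^*)\|^2\Big\}\le C\big(\sqrt{\xi\ell/N}+\rho_0\big),$$
*where $C$ depends only on $C_0$.*

*Proof.* Write $d=\Theta(w)-\Theta(w^*)$. Expanding $D$ bounds the supremum by
$$16\max_\epsilon|\langle\epsilon,\Theta(w^*)\rangle|+16\max_{j,j'}|\langle\epsilon_j,\epsilon'_{j'}\rangle|+Z,\qquad Z=\max_\epsilon\sup_d\{16|\langle\epsilon,d\rangle|-\|d\|^2\}.$$
The first maximum has mean at most $C\sqrt{\xi\ell/N}$. Conditioning on $(\epsilon_j')$ gives
$$\mathbb E\max_{j,j'}|\langle\epsilon_j,\epsilon'_{j'}\rangle|\le C\sqrt{\ell/N}\sqrt{1/n+\ell/N}\le C\rho_0. \tag{A.2}$$

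It remains to show that $\mathbb EZ\le C(\psi+\ell/N)$. Let $\mathsf P$ be the projection onto the span of the vectors $d$, which has dimension at most $J$. Then $Z\le64\max_\epsilon\|\mathsf P\epsilon\|^2$. By (A.1), this has mean at most $C(1/n+\ell/N)$. A $1/2$-net of the unit sphere of the span, with at most $5^J$ points, shows that the mean is also at most $CJ/N$.

For the third bound we use Maurey's sampling argument. The vector $d$ is a convex combination of $J$ fixed vectors of norm at most $2$. Let $\bar d$ be the average of $k$ of them, drawn independently with probabilities $w$. Its mean is $d$, and its mean squared norm is at most $\|d\|^2+4/k$. Hence
$$Z\le\frac4k+\max_{\epsilon,\pm,\bar d}\{\pm16\langle\epsilon,\bar d\rangle-\|\bar d\|^2\},$$
where $\bar d$ takes at most $(e+eJ/k)^k$ values. By (A.1), each expression in braces has exponential moment at most one at the parameter $N/(256C_0)$. Therefore
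$$\mathbb EZ\le4/k+C\{\ell+k\log(e+eJ/k)\}/N.$$
Put $x=\log(e+J/\sqrt N)\le2\ell$ and $k=\lceil\sqrt{N/x}\rceil$. Then $\log(e+eJ/k)\le3x$, so $\mathbb EZ\le C(\sqrt{x/N}+\ell/N)$. ∎

### A.2 Sample L-moments

Give $\mathbb R^m$ the inner product $\langle a,b\rangle_m=m^{-1}\sum_ia_ib_i$, and define $(\mathcal Bf)_i=\mathbb Ef(U_{(i)})$. Then $\mathcal B^*\mathcal B$ is the Bernstein–Durrmeyer operator, and $\mathcal B^*\mathcal Bp_k=\gamma_kp_k$ for $k<m$ (Derriennic, 1981).

It follows that the vectors $h_k=\gamma_k^{-1/2}\mathcal Bp_k$ are orthonormal. Since $\mathbb EU_{(i)}^k$ is a polynomial of degree $k$ in $i$, the vector $h_k$ is orthogonal to all polynomials in $i$ of degree less than $k$. If $Y$ is the vector of order statistics of a sample with quantile function $Q$, then
$$\hat\theta_k=\gamma_k^{-1/2}\langle Y,h_k\rangle_m,\qquad \mathbb E\hat\theta_k=\gamma_k^{-1}\langle\mathcal BQ,\mathcal Bp_k\rangle_m=\langle Q,p_k\rangle .$$

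For $k\le m/2$ we have $\log\gamma_k^{-1}\le\sum_{i\le k}3i/m\le3k^2/m$. Call an index $k\le K$ *low* if $k\le\sqrt m$, and *high* otherwise. Put
$$S=T/\ell,\qquad \tau=(e+S)^{1/(44\bar\beta)}.$$
Then $\gamma_k^{-1}\le e^3$ for low indices, and $\gamma_k^{-1}\le e^3\tau$ for high indices.

Write each observation as $Q\circ\Phi$ applied to a standard normal variable, where $\Phi$ is the normal distribution function. Both $Q\circ\Phi$ and sorting are 1-Lipschitz. By Bessel's inequality, the low coefficients of a subsample form a $Cn^{-1/2}$-Lipschitz function of a standard normal vector. The high coefficients form a $C(\tau/n)^{1/2}$-Lipschitz function.

Let $X_j=(T^{-1/2}\hat\theta_{jtk})_{t,\,k\text{ low}}$, and define $X_j'$ in the same way. These vectors are $CN^{-1/2}$-Lipschitz functions of normal vectors, and
$$\mathbb E|X_j-\mathbb EX_j|^2\le e^3\max_i\operatorname{var}U_{(i)}\le C/n.$$
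Gaussian concentration now gives (A.1). The high indices need a finer estimate.

**Lemma 2.** *Let*
$$H=\max_{j,j'}\Big|\frac1T\sum_t\sum_{k\text{ high}}\big(\hat\theta_{jtk}\hat\theta'_{j'tk}-\theta_{jtk}\theta_{j'tk}\big)\Big|,\qquad \eta=\frac{\beta-1}{4\beta+1}.$$
*Then $\mathbb EH\le C(\tau/n)(n^{-\eta/2}S^{-1/2}+S^{-1})\le C\rho$.*

*Proof.* We first show that the vector $Y=(Q(U_{(i)}))_i$ is close to a polynomial in $i$ of degree at most $\sqrt m$.

Let $\bar U$ interpolate linearly the points $(i/(m+1),U_{(i)})$, with $U_{(0)}=0$ and $U_{(m+1)}=1$. Then $\mathbb E\bar U(x)=x$. For $x<y$, the increment $\bar U(y)-\bar U(x)$ combines the $m+1$ uniform spacings with coefficients in $[0,1]$ that sum to $(m+1)(y-x)$. The covariance of the Dirichlet distribution gives
$$\operatorname{var}\{\bar U(y)-\bar U(x)\}\le\frac{y-x}{m+2}.$$

Let $v$ be the Bernstein polynomial of $\bar U$ of degree $d_2$. That is, $v(x)$ is the average of $\bar U(I/d_2)$ over $I\sim\operatorname{Bin}(d_2,x)$. It takes values in $[0,1]$. Since $I/d_2$ has mean $x$, Jensen's inequality gives
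$$\mathbb E\{v(x)-\bar U(x)\}^2\le\frac{\mathbb E|I/d_2-x|}{m+2}\le\frac1{m\sqrt{d_2}} .$$

Let $q$ be the Jackson approximation to $Q$ of degree $d_1$, and put $y_i=q(v(i/(m+1)))$. This is a polynomial in $i$ of degree at most $d_1d_2$. As $Q$ is 1-Lipschitz,
$$\mathbb E\|Y-y\|_m^2\le C\big(d_1^{-2\beta}+m^{-1}d_2^{-1/2}\big).$$
Choose $d_1=\lfloor m^a\rfloor$ and $d_2=\lfloor m^{1/2-a}\rfloor$ with $a=5/(8\beta+2)$. Then $d_1d_2\le\sqrt m$, and the right side is at most $Cn^{-1-\eta}$.

Let $V^2=\sum_{k\text{ high}}\hat\theta_k^2$. Every high $h_k$ is orthogonal to $y$, so $\mathbb EV^2\le C\tau n^{-1-\eta}$. Gaussian concentration gives $\mathbb EV^p\le(Cp\tau/n)^{p/2}$. For $p\ge2$, it follows that
$$\mathbb EV^p\le(\mathbb EV^2)^{1/2}(\mathbb EV^{2p-2})^{1/2}\le n^{-\eta/2}(Cp\tau/n)^{p/2}.$$
The sum $\sum_{k\text{ high}}\hat\theta_{jtk}\hat\theta'_{j'tk}$ is bounded by a product of two independent variables of this kind. Its $p$th absolute moment is therefore at most $p!\,n^{-\eta}(C\tau/n)^p$. The third fact above proves the first inequality.

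For the second inequality, note that $(S^{-1/2}+S^{-1})/n\le\rho_0$. If $S\le1$, then $\tau\le C$ and we are done. If $S>1$, then $\tau/S\le CS^{-1/2}$, so only the first summand matters. It is at most $\rho_0$ when $\tau\le n^{\eta/2}$. Otherwise $n^{\beta-1}\le\tau^{8\beta+2}$, and
$$\frac\tau nS^{-1/2}\le n^{-\beta}\tau^{8\beta+3}S^{-1/2}\le Cn^{-\beta}S^{-1/4}\le C(nL)^{-\beta}. \qquad∎$$

### A.3 Completion of the proof

Define
$$G(v,w)=\frac1T\sum_t\sum_{k\ge0}\theta_{tk}(v)\theta_{tk}(w),\qquad \hat G(v,w)=\frac1{2T}\sum_t\sum_{k\le K}\big\{\hat\theta_{tk}(v)\hat\theta'_{tk}(w)+\hat\theta'_{tk}(v)\hat\theta_{tk}(w)\big\}.$$
Then $R(w)=G(w,w)$, and stationarity gives $\hat G(\hat w,\hat w)\le\hat G(\hat w,w^*)$. With $\Delta^2=T^{-1}\sum_t\|Q_t(\hat w)-Q_t(w^*)\|^2$, we obtain
$$R(\hat w)-\xi_P+\Delta^2=2G(\hat w,\hat w)-2G(\hat w,w^*)\le2(G-\hat G)(\hat w,\hat w)-2(G-\hat G)(\hat w,w^*). \tag{A.3}$$

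Split the right side according to $k$. Assumption 3 gives $L\le2n$, so $K+1\ge c\sqrt{nL}$. By Jackson's theorem,
$$\sum_{k>K}\theta_{jtk}^2\le C(nL)^{-\beta}. \tag{A.4}$$
Thus the indices $k>K$ contribute at most $C(nL)^{-\beta}$. The high indices contribute at most $16H$. Finally, $\Delta^2$ dominates its own low-index part, so Lemma 1 bounds the expected contribution of the low indices minus $\Delta^2$. Lemma 2 completes the proof. ∎

## B Proof of Theorem 1(ii), Proposition 1 and Corollary 1

All quantile functions in Sections B.1–B.4 have $C^\beta$ norm bounded by a constant. Dividing the outcomes by this constant enforces Assumption 2 and reduces all risks by a constant factor, so we omit that step. Some hypotheses are random panels. A probability bound that holds on average over panels holds for at least one of them.

We use Fano's inequality in the following form. If $M\ge2$ laws satisfy
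$$\operatorname{KL}(\mathbb P_i,\mathbb P_0)\le\tfrac16\log M,\qquad i=1,\dots,M, \tag{B.1}$$
for some law $\mathbb P_0$, then every randomized test among them has average error at least $1/4$. Indeed, by data processing, the average success probability $p$ has binary divergence $\operatorname{kl}(p,1/M)\le\frac16\log M<\operatorname{kl}(3/4,1/M)$.

It suffices to obtain each term of the rate separately. Put $b(u)=u(1-u)$ and $q_a(u)=u+ab(u)$ for $|a|\le1/2$. We have $\|b\|^2=1/30$. The density with quantile function $q_a$ is within $2|a|$ of one, so its divergence from the uniform law is at most $4a^2$.

### B.1 The terms $\sqrt{\xi\ell/N}$ and $\ell/N$

Let $x=\sqrt\xi/4$ and $a=\sqrt{\ell/N}/5$. Under hypothesis $j$, in every period, the treated unit has quantile function $q_{a+x}$, control $j$ has $q_a$, and the other controls have $q_0$. Then
$$R(w)=\{x+a(1-w_j)\}^2/30,\qquad \xi_P=x^2/30\le\xi .$$
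Let $\mathbb P_0$ have the same treated unit and only uniform controls. The divergence from $\mathbb P_0$ is at most $4Na^2\le\ell/6$. Hence the test that picks the largest weight errs with probability at least $1/4$. When it errs, $\tilde w_j\le1/2$, and the excess risk is at least $(xa+a^2/4)/30$.

*Proof of Proposition 1.* Use the same panels with $a=\sqrt{\ell/n}/5$. Then (B.1) holds for the data of a single period. Regard $\tilde w_t$ as a randomized test. The average over $j$ of $\mathbb E_j\tilde w_{tj}$ is at most $3/4$, and the same is then true of $\tilde w$. So $\mathbb E_j(1-\tilde w_j)\ge1/4$ for some $j$. For that $j$, we have $1-\tilde w_j\ge1/8$ with probability at least $1/8$. ∎

### B.2 The term $n^{-1}\sqrt{\ell/T}$

We may assume $T\ge\ell$, since otherwise this term is at most $\ell/N$. Let $a^2=n^{-1}\sqrt{\ell/T}/4$, and draw independent fair signs $\sigma_t$. Under hypothesis $j$, the treated unit and control $j$ both have density $1+a\sigma_t(2y-1)$ on $[0,1]$ in period $t$. All other controls are uniform.

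The corresponding quantile function is the inverse of $q_{-a\sigma_t}$, and its squared distance from $q_0$ is $a^2/30$. Thus the fit is perfect and $R(w)=a^2(1-w_j)^2/30$.

In one period, the $\chi^2$ divergence from the law with all units uniform is
$$\tfrac12\big\{(1+a^2/3)^{2n}+(1-a^2/3)^{2n}\big\}-1\le\cosh(2na^2/3)-1\le n^2a^4 .$$
The total Kullback–Leibler divergence is therefore at most $\ell/16$, and we conclude as in Section B.1.

### B.3 The term $\psi$

This part adapts the packing argument for convex aggregation (Tsybakov, 2003). If $T<200$ or $J<8$, then $\psi\le200/N$ and Section B.1 suffices. Otherwise put
$$x=\log(e+J/\sqrt N),\qquad k=\min\{\lfloor J/8\rfloor,\lceil\sqrt{N/x}\rceil\}.$$
Then
$$k\psi\le2,\qquad N\psi\le C\min\{T,\ k\log(J/k)\}. \tag{B.2}$$
Only the last bound needs an argument. If $k=\lfloor J/8\rfloor$, use $N\psi\le J$. Otherwise $J/k\ge\max\{8,J/(2\sqrt N)\}$, so $\log(J/k)\ge x/2$ and $k\log(J/k)\ge\sqrt{Nx}/2\ge N\psi/2$.

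There are at least $\exp\{0.233\,k\log(J/k)\}$ sets of $k$ controls whose pairwise symmetric differences exceed $k/2$ (Massart, 2007, Lemma 4.10). Keep as many as possible, up to $\lfloor e^{T/100}\rfloor$, and let $w^1,\dots,w^M$ be the uniform weights on them. Then $M\ge2$ and $N\psi\le C\log M$.

A $T\times J$ matrix $\Gamma$ of independent signs satisfies $\frac12|v|^2\le|\Gamma v|^2/T\le\frac32|v|^2$ for a given $v$ with probability at least $1-2e^{-T/24}$ (Achlioptas, 2003). By a union bound, we can fix a matrix for which this holds for all $v=w^i$ and all $v=w^i-w^{i'}$.

Let $a^2=ck\psi$. Control $j$ has quantile function $q_{a\Gamma_{tj}}$. Under hypothesis $i$, the treated unit has $q_{a(\Gamma w^i)_t}$. The fit is perfect, and
$$R(w)=a^2|\Gamma(w-w^i)|^2/(30T).$$
The divergence from the panel with a uniform treated unit is at most $6Na^2/k=6cN\psi$, so (B.1) holds for small $c$. Distinct hypotheses satisfy $|\Gamma(w^i-w^{i'})|^2/T\ge1/(4k)$. Whenever the nearest-hypothesis test errs, $R(\tilde w)\ge a^2/(480k)=c\psi/480$.

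### B.4 The term $(nL)^{-\beta}$ under perfect fit

Define
$$z(u)=\log\frac u{1-u},\qquad \phi_s(u)=\frac{ue^s}{1-u+ue^s}.$$
Then $z\circ\phi_s=z+s$ and $b\circ\phi_s=b\,\phi_s'$. For $A\ge1$, $\nu=\lceil\beta\rceil+1$ and a small $\varepsilon>0$, put
$$W(u)=\varepsilon A^{-\beta}b(u)^\nu\sin\{Az(u)\},$$
$$Q^{\rm a}_s(u)=\phi_s(u)+2\varepsilon A^{-\beta}b(u)^\nu\sin\{Az(u)+As\},\qquad Q^{\rm b}_s(u)=2u-\phi_s(u).$$

For $r\le\lceil\beta\rceil$, the $r$th derivative of $b^\nu\sin(Az+As)$ is bounded by $CA^r$. By interpolation, its $C^\beta$ norm is at most $CA^\beta$. So the three functions have bounded $C^\beta$ norms, uniformly in $A$ and $|s|\le1$. The function $u+W(u)$ is increasing for small $\varepsilon$. For an integer $I$ and $s=\pi I/A$,
$$Q^{\rm a}_s=\phi_s+2(-1)^IW,\qquad \tfrac12\{Q^{\rm a}_s(u)+Q^{\rm b}_s(u)\}=u+(-1)^IW(u). \tag{B.3}$$

The quantile average thus oscillates in $s$ at frequency $A$. The next lemma shows that the law of the data is smooth in $s$, with bounds that do not involve $A$.

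**Lemma 3.** *There are $\varepsilon,s_0,C_1>0$, depending only on $\beta$, such that the following holds for all $A\ge1$ and real $|s|\le s_0$. The functions $Q^{\rm a}_s$ and $Q^{\rm b}_s$ are quantile functions of densities on $[0,1]$ with values in $[3/4,5/4]$. The joint density $\mathbf f_s$ of $n$ draws from each satisfies*
$$\|\partial_s^D\mathbf f_s\|_1\le\big\{C_1\sqrt{D(n+D)}\big\}^D\qquad\text{for every integer }D\ge1 .$$

*Proof.* Each observation has the form $V+g_s(V)$, where $V$ has density $f_s^0$ on $(0,1)$. For $Q^{\rm a}_s$, take $V=\phi_s(U)$ with $U$ uniform, so that
$$f_s^0=\phi_{-s}',\qquad g_s(v)=2\varepsilon A^{-\beta}\{b(v)\phi_{-s}'(v)\}^\nu\sin\{Az(v)\}.$$
The phase of this sine does not depend on $s$. For $Q^{\rm b}_s$, take $V=U$, so that
$$f_s^0=1,\qquad g_s(v)=\frac{b(v)(1-e^s)}{1-v+ve^s}.$$

Now let $s$ be complex with $|s|\le4s_0$. For $y\in(0,1)$, consider the complex disc $|v-y|\le r_y$. Here $r_y=b(y)/(4A)$ in the first case and $r_y=b(y)/4$ in the second. On this disc $|b(v)|\le2b(y)$, and in the first case $|A\operatorname{Im}z(v)|\le1$. Because $\beta\ge1$, we can choose $\varepsilon$ and $s_0$, independently of $A$ and $y$, so that on the disc
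$$|g_s|\le r_y/10,\qquad |f_s^0-1|\le1/9 .$$

By Rouché's theorem, the equation $v+g_s(v)=y$ has exactly one root $v(y,s)$ in the disc. This root is within $r_y/10$ of $y$. Cauchy's estimate gives $|g_s'|\le1/9$ within that distance, so the root is holomorphic in $s$. Hence
$$f_s(y)=\frac{f_s^0(v(y,s))}{1+g_s'(v(y,s))}$$
is holomorphic in $s$, and $|f_s(y)-1|\le1/4$.

For real $s$, the root is real and $v\mapsto v+g_s(v)$ is an increasing bijection of $(0,1)$. So $f_s$ is the density of one observation. By analytic continuation, $\int f_s=1$ for complex $s$ as well.

For $|s|\le2s_0$, Cauchy's estimate in $s$ gives $|\operatorname{Im}f_s|\le C|\operatorname{Im}s|$. Since $\operatorname{Re}f_s\ge3/4$, we have $|f_s|\le\operatorname{Re}f_s+(\operatorname{Im}f_s)^2$. Integrating gives $\|f_s\|_1\le1+C(\operatorname{Im}s)^2$, and so
$$\|\mathbf f_s\|_1\le\exp\{Cn(\operatorname{Im}s)^2\}.$$
Finally, apply Cauchy's formula on the circle of radius $r=s_0\sqrt{D/(n+D)}$ around a real point $|s|\le s_0$. This gives $\|\partial_s^D\mathbf f_s\|_1\le D!\,r^{-D}e^{Cnr^2}$, which is the claim. ∎

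Take $D=\lceil L\rceil$ and $A=C_2\sqrt{D(n+D)}$, where $C_2$ is a large constant. Let $I\sim\operatorname{Bin}(D,1/2)$ and $s=\pi I/A$, so that $0\le s\le\pi/C_2\le s_0$. Let $\mathbf f^\pm$ be the mixtures of $\mathbf f_s$ conditional on $(-1)^I=\pm1$, and let $\bar{\mathbf f}=(\mathbf f^++\mathbf f^-)/2$ be the unconditional mixture.

Up to sign, $\mathbf f^+-\bar{\mathbf f}$ is $2^{-D}$ times the $D$th finite difference of $s\mapsto\mathbf f_s$ with step $\pi/A$. Lemma 3 therefore gives
$$\|\mathbf f^+-\bar{\mathbf f}\|_1\le\Big(\frac{\pi C_1}{2C_2}\Big)^D\le\frac{e^{-L}}{18}\le\frac\ell{18T} \tag{B.4}$$
for large $C_2$. Since $|\mathbf f^+-\bar{\mathbf f}|\le\bar{\mathbf f}$, the same bound holds for $\chi^2(\mathbf f^+,\bar{\mathbf f})$.

We now build the panels. The treated unit has quantile function $u+W(u)$ in every period. Group the controls into $M=\lfloor J/2\rfloor$ pairs, and let any remaining control be uniform. In period $t$, pair $i$ has quantile functions $(Q^{\rm a}_s,Q^{\rm b}_s)$ with $s=\pi I_{it}/A$. The $I_{it}$ are independent copies of $I$, except that under hypothesis $i^*$ every $I_{i^*t}$ is conditioned to be even.

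By (B.3), pair $i^*$ fits perfectly. The divergence from the law with no conditioning is at most $\ell/18\le\frac16\log M$. Let $a_i$ be the weight that $\tilde w$ gives to the first member of pair $i$. By (B.1), the test $\arg\max_ia_i$ errs with probability at least $1/4$.

It remains to show that an error is costly. Put $\sigma_{it}=(-1)^{I_{it}}$ and $\alpha_i=2a_i-\mathbb 1\{i=i^*\}$, so that $\sum_i|\alpha_i|\le3$. The residual in period $t$ is
$$r_t+c_tW,\qquad c_t=\sum_i\alpha_i\sigma_{it}.$$
Here $r_t$ is a combination of functions $\phi_s(u)-u$, with coefficients of total absolute value at most one.

Change variables from $u$ to $z$, with $du=b\,dz$. Each $z$-derivative of $r_tb^{\nu+1}$ is $O(e^{-|z|})$, uniformly over the panels and weights. Integrating by parts $\lceil\beta\rceil+1$ times gives the first bound below, and the Riemann–Lebesgue lemma gives the second for large $A$:
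$$|\langle r_t,W\rangle|\le CA^{-2\beta-1},\qquad \|W\|^2\ge cA^{-2\beta}. \tag{B.5}$$

We may assume $T\ge C_3\ell$ for a large constant $C_3$, because otherwise $(nL)^{-\beta}\le C_3\ell/N$. By Hoeffding's inequality, with probability at least $7/8$,
$$\Big|T^{-1}\sum_t\sigma_{it}\sigma_{i't}\Big|\le1/36\qquad\text{for all }i\ne i'.$$
On this event, $T^{-1}\sum_tc_t^2\ge|\alpha|^2-1/4$. When the test errs,
$$|\alpha|^2\ge(1-2a_{i^*})^2+4a_{i^*}^2\ge1/2 .$$
Hence, for large $C_2$ and with probability at least $1/8$,
$$R(\tilde w)\ge\tfrac14\|W\|^2-CA^{-2\beta-1}\ge c\{L(n+L)\}^{-\beta}.$$
Since $L\le2n$, this completes the proof of Theorem 1. ∎

### B.5 Proof of Corollary 1

Theorem 1(i) and $\ell/N\le\rho$ give
$$\mathbb E\{R(\hat w)/\xi_P-1\}\le C\big(\sqrt{\rho/\xi}+\rho/\xi\big).$$
Together with Assumption 4, this proves sufficiency.

For necessity, pass to a subsequence on which $\xi/\rho$ is bounded. Let the post-treatment distributions repeat the pre-treatment ones, so that $\bar R_{T_1}=R$. It is enough to find panels with $\xi_P=\xi$ on which the excess risk is at least $c\rho$ with probability at least $1/8$.

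If $T=1$, then $\rho\le C\ell/n$. Use Section B.1, with $x$ chosen so that $\xi_P=\xi$ after rescaling.

If $T\ge2$, use the last $\lfloor T/2\rfloor$ periods to create the misfit. In them, all controls have quantile function $u/2$, and the treated unit has $u/2+(\xi T/\lfloor T/2\rfloor)^{1/2}$. These periods add $\xi$ to $R(w)$ for every $w$. Apply Theorem 1(ii) with perfect fit to the first $\lceil T/2\rceil$ periods. Assumption 3 eventually holds for them because $\rho\to0$, and reducing $T$ does not reduce $\rho$. ∎

## C Proof of Theorem 2

*Part (i).* Put $v=\hat w-w^*$ and $|v|_1=\sum_j|v_j|$. Optimality of $w^*$ on the convex set $\mathcal H$ gives $R(\hat w)-\xi_P\ge\Delta^2\ge\kappa|v|^2$. Let
$$Z=\max_{j,j'}\Big|T^{-1}\sum_t\sum_{k\le K}\big(\hat\theta_{jtk}\hat\theta'_{j'tk}-\theta_{jtk}\theta_{j'tk}\big)\Big| .$$
The restriction on $T$ implies $\tau\le C\sqrt n$. Together with (A.1), (A.2), the first bound of Lemma 2 and $\ell\le N$, this gives $\mathbb EZ\le C\sqrt{\ell/N}$.

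The indices $k\le K$ contribute at most $4Z|v|_1$ to the right side of (A.3). Now consider the components with $k>K$, in the norm averaged over periods. By (A.4), those of $Q_t(\hat w)-Q_t(w^*)$ have norm at most $C\delta|v|_1$. Those of $Q_t(w^*)$ have norm at most $C\min(\delta,\sqrt{\xi_P})$. Hence
$$\kappa|v|^2\le C|v|_1\big\{Z+\delta\min(\delta,\sqrt{\xi_P})\big\}+C\delta^2|v|_1^2 .$$
Since $|v|_1\le\sqrt J|v|$ and $J\delta^2\le c\kappa$, the last term can be absorbed into the left side. The claim follows.

*Part (ii).* Constants may now depend on $J$, and we again omit the final rescaling. In both constructions, $Q_{2t}(u)=u$ and $Q_{jt}(u)=u+1+u^{j-1}$ for $j\ge4$.

First let $Q_{3t}=q_{1/2}$ and $Q_{1t}=q_{a/2}$, with $a\in\{0,cN^{-1/2}\}$. The differences $Q_{jt}-Q_{2t}$, $j\ge3$, are linearly independent, so Assumption 5 holds. The fit is perfect and $w_3^*=a$. The divergence between the two laws is at most $c^2$, so Pinsker's inequality gives the term $N^{-1/2}$.

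For the other term, assume $\xi>0$ and use the notation of Section B.4. Let
$$Q_{3t}=1+Q^{\rm a}_{s_t},\qquad Q_{1t}(u)=u+\omega W(u),\qquad \omega=\min(1,\sqrt\xi/\|W\|).$$
Control 2 alone has risk $\omega^2\|W\|^2\le\xi$. Under hypothesis $\pm$, the shocks $s_t=\pi I_t/A$ are independent and conditioned on $(-1)^{I_t}=\pm1$. By the first bound in (B.4), the two laws of the data are within $1/2$ in total variation once $C_2$ is large, depending on $J$.

The function $Q_{3t}-Q_{2t}$ equals $1+O(1/C_2)$ uniformly. Thus Assumption 5 holds for large $C_2$, and all differences $Q_{jt}-Q_{2t}$ with $j\ge3$ take values in $[1/2,2]$. Put $y=1-w_2$ and $\mu=\omega\|W\|^2$. The integration by parts in (B.5) also applies to polynomials, so
$$R(w)-\omega^2\|W\|^2=B(w)\mp4\mu w_3+O(\mu y/A),\qquad y^2/4\le B(w)\le4y^2 .$$

Under hypothesis $-$, the left side is nonpositive at $w^*$, which forces $1-w_2^*\le C\mu/A$.

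Under hypothesis $+$, the weight with $w_3=y=\mu/4$ makes the left side at most $-\mu^2/4$. The left side is always at least $-6\mu y$, so $1-w_2^*\ge\mu/24$.

For large $C_2$, the two ranges of $w_2^*$ are at least $\mu/48$ apart. Finally, $\mu\ge c_J\delta\min(\delta,\sqrt\xi)$. ∎

## D Proof of Proposition 2

Let $r=cn^{-1/2}T^{-1/k}$. A group of $k$ controls with phase $\vartheta$ has quantile functions
$$\mathbb 1\{u>1/2+r\cos(\vartheta+2\pi j/k)\},\qquad j=1,\dots,k.$$
The treated unit is their average at $\vartheta=0$. Form two groups, and let all other controls be point masses at zero.

Phases are independent across groups and periods. For the *good* group, $\vartheta$ is uniform on the even multiples of $\pi/k$ modulo $2\pi$. This only permutes its members, so the fit is perfect. For the *bad* group, $\vartheta$ is uniform on the odd multiples. The two hypotheses specify which group is good.

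The probability mass function $\mathbf f_\vartheta$ of a group's $nk$ observations is a trigonometric polynomial in $\vartheta$. For complex $a$,
$$|1/2+a|+|1/2-a|\le(1+4|a|^2)^{1/2}.$$
So $\|\mathbf f_\vartheta\|_1\le e^{k/8}$ on the lines where $re^{|\operatorname{Im}\vartheta|}=1/(4\sqrt n)$. Shifting the contour shows that the $i$th Fourier coefficient has norm at most $e^{k/8}(4r\sqrt n)^{|i|}$.

The good and bad mixtures differ by twice the sum of the coefficients at odd multiples of $k$. For small $c$, their difference has norm at most $1/(2T)$. The two hypotheses are therefore within $1/2$ in total variation. Under one of them, the good group receives weight at most $1/2$ with probability at least $1/4$.

On that event, either the point masses or the bad group receive weight at least $1/4$. In the first case, the residual is at most $-1/4$ on $(3/4,1)$, so $R\ge1/64$.

In the second case, note that the residual is a step function with jumps only at the points $1/2+r\cos(\pi i/k)$, $0\le i\le k$. These points are at least $2r/k^2$ apart. Only the bad group jumps at odd $i$, and those jumps sum to at least $1/4$. A jump of size $x$ contributes at least $rx^2/(2k^2)$ to the squared norm. The Cauchy–Schwarz inequality gives $R\ge r/(32k^3)$. ∎

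## E Proof of Theorem 3

Let $F$ be a Schwartz function whose Fourier transform is supported in $(-2A,2A)$. Poisson summation gives
$$\frac\pi A\sum_{s\in\Lambda}F(s)=\int F(s)\,ds \tag{E.1}$$
for every translate $\Lambda$ of $(\pi/A)\mathbb Z$. Taking $F=f$ shows that both shock laws are probability distributions. Taking $F(s)=s^2f(s)$ shows that both have second moment $v_0=\int s^2f(s)\,ds>0$.

Part (i) holds because $g_\pm$ is smooth and $1/2\le g_\pm'\le3/2$.

For part (iii), apply the fixed bijections $g_\pm^{-1}$ to the control observations in (2). In one period, the transformed observations have joint density
$$\frac\pi A\sum_{s\in\Lambda}f(s)\prod_{i=1}^nf(v_i-s)\prod_{i=n+1}^{3n}f(v_i+s).$$
As a function of $s$, the summand has spectrum in $[-3n-1,3n+1]\subset(-2A,2A)$. By (E.1), the density is the same for both lattices. The treated observations do not depend on $s$, and the periods are independent.

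For the remaining claims, let $z$ be the $u$-quantile of $f$. The residual of a weight $w$ at $u$ is
$$(2w_2-1)s+\frac1{2A}\big\{w_2\sin(Az+As)+(w_3-w_4)\sin(Az-As)\big\}.$$
The two sines are opposite under $\Pi$ and equal under $\Pi'$. Since $A>1$, the variable $\sin(AZ+As)$ has mean zero and second moment $1/2$ for every $s$. The expected risks in one period, under $\Pi$ and $\Pi'$ respectively, are therefore
$$v_0(1-2w_2)^2+\frac{(1-2w_3)^2}{8A^2}\qquad\text{and}\qquad v_0(1-2w_2)^2+\frac{(1-2w_4)^2}{8A^2}.$$
This proves part (ii). The three numbers $1-2w_j$ sum to one, so the two risks sum to at least $cn^{-2}$ for every $w$. By part (iii), an estimator has the same distribution under both laws, which gives the last claim. ∎

## F Extension to averages of distribution functions

Van Dijcke et al. (2024) and ZZZ also consider averaging the distribution functions $F_{jt}$. Bourarach et al. (2026) observe that such linear representations avoid the logarithmic regime for means and covariances. The same holds for synthetic control weights.

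For outcomes in $[0,1]$, put
$$R^d(w)=T^{-1}\sum_t\|F_t(w)\|^2,\qquad \xi^d=\min_{w\in\mathcal H}R^d(w).$$
Let $\hat F_{jt}$ and $\hat F'_{jt}$ be the empirical distribution functions of the two subsamples. Let $\hat w^d$ be a stationary point on $\mathcal H$ of $T^{-1}\sum_t\langle\hat F_t(w),\hat F_t'(w)\rangle$.

**Proposition 3.** *Let Assumption 1 hold and $J\ge4$. For arbitrary distributions on $[0,1]$ and an absolute constant $C$,*
$$\mathbb E\{R^d(\hat w^d)-\xi^d\}\le C\big(\sqrt{\xi^d\ell/N}+\rho_0\big).$$

*Proof.* Work in $L^2[0,1]^T$ with the norm averaged over periods, and let $\epsilon_j=(\hat F_{jt}-F_{jt})_t$. The variable $\langle\epsilon_j,d\rangle$ is an average of $mT$ independent centered terms, and those from period $t$ have range at most $\|d_t\|$. Hoeffding's lemma gives the first part of (A.1).

The Dvoretzky–Kiefer–Wolfowitz inequality, $\mathbb P(\|\hat F-F\|_\infty>x)\le2e^{-2mx^2}$, gives $\mathbb E\exp(mT\|\epsilon_j\|^2)\le3^T$. This implies the second part of (A.1). Now apply Lemma 1 to the analogue of (A.3), which has neither high indices nor a truncation error. ∎

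The average 1-Wasserstein error is at most $\{R^d(\hat w^d)\}^{1/2}$. Under perfect fit of the distribution functions, with $J$ fixed, it therefore tends to zero as $T\to\infty$, even when $n=2$.
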